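# Stable Learning via One-Direction Reweighting: The Exact Price of Irrepresentability

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Variable Independence (SVI) reweights a sample so that a sparse learner can select the stable variables. Its guarantee assumes the irrepresentable condition. We ask how much effective sample size must be spent to enforce that condition, and answer exactly for every nondegenerate Gaussian design. With condition number $\kappa$, the optimal weights keep at least a fraction $1/(2\sqrt\kappa)$ of the sample, whatever the number $p$ of covariates and the number $s$ of stable ones. This is sharp up to a constant, and the same formula governs finite samples once $n\gg s\log(ep/s)$. In contrast, decorrelation can need $e^{\Omega(p)}$ observations when $\kappa=7$, and so can any scheme that ignores the outcome. We then give an iterative algorithm whose reweighting step sees only the covariates and a signed mask. With bounded weights and $O(\log 2s)$ rounds, it makes the ordinary Lasso select the stable variables exactly, for non-Gaussian designs and under bounded misspecification.

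## 1 Introduction

Stable learning seeks predictors that survive an unknown covariate shift. Its usual tool is a set of sample weights that removes the dependence among covariates (Kuang et al. 2020; Shen et al. 2020a). With perfect weights and unlimited data, weighted least squares then ignores the unstable variables (Xu et al. 2022). Such weights tend to concentrate on few observations (Shen et al. 2020b).

Yu et al. (2023) proposed SVI to reduce this loss. They observed that a Lasso needs only the irrepresentable condition of Zhao and Yu (2006), which is weaker than independence. They also fed the selected variables back to the reweighting step, and measured a gain in effective sample size. To our knowledge, the cost of enforcing the condition by weights has not been studied. Preconditioning can enforce it (Jia and Rohe 2015), but it mixes different observations and is not a reweighting.

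The cost turns out to be free of the dimension. The condition tests the covariance matrix along one direction, so the weights need to correct only that direction.

Our contributions are the following.

- We give the exact optimal effective sample size for Gaussian designs, in the population and in high-dimensional samples.
- We prove that decorrelation, and reweighting without feedback, can be exponentially more expensive.
- We give a feedback loop with a proof of convergence and a stopping rule that accepts only the correct answer.

## 2 Problem Definition

*Notations.* The covariates $X\in\mathbb R^p$, $p\ge2$, are indexed by a stable set $S$ of size $s\ge1$ and an unstable set $V$. The vector $z\in\{-1,0,1\}^p$ has support $S$ and holds the signs of the linear coefficients. The norm $\|\cdot\|$ is Euclidean.

A *weighting function* satisfies $w(X)\ge0$, $\mathbb Ew=1$ and $\mathbb Ew^2<\infty$. Its *efficiency* is $1/\mathbb Ew^2$, and $\Sigma_w$ is the covariance of the weighted distribution. For i.i.d. observations $x_1,\dots,x_n$ and nonzero $w\in[0,\infty)^n$ with weighted mean $\bar x_w$, put
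$$\hat\Sigma_w=\frac1n\sum_iw_i(x_i-\bar x_w)(x_i-\bar x_w)^T,\qquad n_{\rm eff}(w)=\frac{(\sum_iw_i)^2}{\sum_iw_i^2}.$$
This is the effective sample size used by Yu et al.

**Definition 2.1 (Irrepresentable condition).** For $0\le\eta\le1$, a covariance matrix $\Sigma$ satisfies ${\rm IC}(\eta)$ if $\Sigma_{SS}$ is invertible and $\|\Sigma_{VS}\Sigma_{SS}^{-1}z_S\|_\infty\le1-\eta$.

The condition is unchanged by scaling $\Sigma$. Given invertibility, it says that some $u$ supported on $S$ has
$$\Sigma u\in\mathcal Z_\eta:=\{\zeta:\ \zeta_S=z_S,\ \|\zeta_V\|_\infty\le1-\eta\}.$$

**Problem 1 (Price of irrepresentability).** What is the largest effective sample size among weights whose covariance satisfies ${\rm IC}(\eta)$? Can good weights be found without knowing $z$?

## 3 Method

### 3.1 Optimal sample reweighting

For independent standard normals $G_1,G_2$ and $k\ge1$, define
$$\Psi(k)=\min_{t\ge0}\ \mathbb E\big(1+t(G_1^2-kG_2^2)\big)_+^2 .$$
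For $\Sigma\succ0$, let
$$D_S=z_S^T\Sigma_{SS}^{-1}z_S,\qquad D_\eta=\min_{\zeta\in\mathcal Z_\eta}\zeta^T\Sigma^{-1}\zeta .$$
Dropping the constraint on $\zeta_V$ turns this minimum into $D_S$, so $D_S\le D_\eta$. Hence there is a unique $k\ge1$ with
$$\frac{4k}{(1+k)^2}=\frac{D_S}{D_\eta}.\tag{1}$$

**Theorem 3.1.** *Let $X\sim\mathcal N(0,\Sigma)$, where $\Sigma\succ0$ has condition number at most $\kappa$, and define $k$ by (1).*

*(i) The maximum efficiency among weighting functions for which $\Sigma_w$ satisfies ${\rm IC}(\eta)$ is $\Psi(k)$. It is attained by a function of two linear forms in $X$.*

*(ii) We have $k\le\kappa$ and*
$$\frac1{2\sqrt k}\le\frac2\pi\arctan\frac1{\sqrt k}\le\Psi(k)\le\frac2{\sqrt k}.$$
*The infimum of $\Psi(k)$ over all $p$, $z$ and such $\Sigma$ is exactly $\Psi(\kappa)$, even if $\Sigma$ must have unit diagonal.*

*(iii) Fix $\kappa$ and $\eta<1$. Along any sequence of problems with $n/(s\log(ep/s))\to\infty$,*
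$$\sup\Big\{\frac{n_{\rm eff}(w)}n:\ \hat\Sigma_w\text{ satisfies }{\rm IC}(\eta)\Big\}-\Psi(k)\to0\quad\text{in probability}.$$

Part (iii) covers all data-dependent weights. It is informative even for $\Sigma=I$, where the unweighted sample needs order $s\log(p-s)$ observations to satisfy the condition (Wainwright 2009).

The scale $s\log(ep/s)$ cannot be lowered. For $\eta>0$, the vector $\hat\Sigma_wu$ is a dual certificate for basis pursuit, and for $\Sigma=I$ such a certificate needs that order of observations (Amelunxen et al. 2014).

### 3.2 Sample reweighting without feedback

Consider $p/3$ independent centered Gaussian triples, each with unit variances and all correlations equal to $-2/5$. The condition number is $7$. For the pattern $(1,1,0)$ on a triple, $\|\Sigma_{VS}\Sigma_{SS}^{-1}z_S\|_\infty=4/3$.

Say that $w$ *repairs* a triple if its block of $\hat\Sigma_w$ satisfies ${\rm IC}(0)$ for this pattern, or has some correlation of absolute value at most $1/5$.

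**Theorem 3.2.** *There is an absolute constant $C$ with the following property. For every integer $j$ with $C\log(2n)\le j\le p/3$, with probability at least $1-e^{-j}$, no weight vector with $n_{\rm eff}\ge C\log^2(p/j)$ repairs $j$ triples.*

Take $j=\lceil p/30\rceil$. Unless $n\ge e^{\Omega(p)}$, weights that keep more than a constant number of effective observations repair less than a tenth of the triples. So they cannot reach SVI's target of decorrelating every pair that involves an unstable variable.

Now place the pattern $(1,1,0)$ on one uniformly random triple, so that $s=2$. Any such weights computed from the covariates alone satisfy ${\rm IC}(0)$ with probability at most $1/10+e^{-j}$. This applies to the non-iterative variants SVI$^d$ and NonlinearSVI.

### 3.3 Sample reweighting with a signed mask

**Motivation and general idea.** We keep a guess $m\in\{-1,0,1\}^p$ of $z$, and choose weights that make $m$ nearly an eigenvector of $\hat\Sigma_w$. If $m=z$, the irrepresentable condition follows. If $m$ contains unstable variables, the shrinkage of the Lasso pushes their coefficients against the guessed signs, and this exposes them.

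**Frontend implementation.** For $m=0$, take all weights equal to $1$. Otherwise minimize $\max_iw_i$ over $(w,c)$ subject to
$$w_i\ge1,\qquad\sum_iw_i\,x_i^Tm=0,\qquad\frac1n\sum_iw_i(x_i^Tm)x_{ij}\ \begin{cases}=cm_j,&m_j\ne0,\\ \in[-c/4,c/4],&m_j=0.\end{cases}\tag{2}$$
This is a linear program. Ties are broken by a fixed rule.

**Backend implementation.** Take any minimizer $(\hat\beta_0,\hat\beta)$ of
$$\frac1{2n}\sum_iw_i(y_i-b_0-x_i^Tb)^2+\lambda\|b\|_1,\tag{3}$$
and report only $\hat z={\rm sign}(\hat\beta)$.

**Iterative procedure.** The two modules alternate as follows.

> **Algorithm 1.** Input: the data, a penalty $\lambda$ and a period $R$. Set $m=0$. For $t=0,1,2,\dots$:
> 1. Compute $w$ from (2), then $\hat z$ from (3).
> 2. If $\hat z=m$, return $m$ and $w$.
> 3. If $R$ divides $t$, *refresh*: set $m=\hat z$. Otherwise *prune*: set $m_j=0$ wherever $m_j\ne\hat z_j$.

Call $X$ *$K$-regular* if the following hold for all orthonormal $a,b$:

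- $\mathbb E\exp((a^TX)^2/K^2)\le2$;
- $(a^TX,b^TX)$ has density at least $1/K$ on the centered disc of radius $1/K$.

The second requirement is a quantitative form of the positive density assumption of stable learning. Centered Gaussians with spectrum in a fixed compact subset of $(0,\infty)$ qualify. They still qualify after any selection bias whose selection probability is bounded below.

**Theorem 3.3.** *For each $K$ there are constants $R$ and $C$ with the following property. Let $X$ be $K$-regular and*
$$Y=\beta_0+\beta^TX+g(X_S)+\xi,$$
*where ${\rm sign}(\beta)=z$, $|g|\le\delta$, and $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $X$. Suppose that*
$$n\ge Cs\log\frac{ep}s,\qquad\lambda>C\Big(\delta+\sigma\sqrt{\frac{\log p}n}\Big),\qquad\beta_{\min}:=\min_{j\in S}|\beta_j|\ge C\lambda .$$
*Then with probability at least $1-1/p-2e^{-n/C}$, Algorithm 1 returns $m=z$ within $C\log(2s)$ rounds. All weights used lie in $[1,C]$, so $n_{\rm eff}\ge n/C$ throughout. The final $\hat\Sigma_w$ satisfies ${\rm IC}(3/4)$.*

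The theorem of Yu et al. assumes irrepresentability, fixed dimension, and a nonlinear term uncorrelated with the linear part. Theorem 3.3 needs none of these. It requires instead that the linear coefficients dominate $\delta$.

## 4 Comparison on a Synthetic Design

We run no experiments. On the design of Section 3.2, the theorems give the following comparison.

| Goal and information available | Sample size | Effective sample size |
|---|---|---|
| Decorrelation, $z$ known | $e^{\Omega(p)}$ necessary | for anything above a constant |
| Irrepresentability, covariates only | $e^{\Omega(p)}$ necessary | for anything above a constant |
| Irrepresentability, mask feedback | $O(s\log(ep/s))$, given the signal condition | $\Omega(n)$ |
| Irrepresentability, $z$ known | $\gg s\log(ep/s)$ | $(\Psi(k)+o(1))n>n/5$ |

## 5 Conclusion

We determined the price of the irrepresentable condition, and showed that feedback can reduce the sample size needed to enforce it from exponential to logarithmic in $p$.

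The results have three limits. The exact formula is for Gaussian designs. Algorithm 1 keeps a constant fraction of the sample, but we do not claim that it reaches $\Psi(k)$. Its backend is the Lasso of SVI's theorem, and we do not analyze the stochastic gates of SVI's implementation.

## A Appendix

### A.1 Proofs

Let $\zeta^*$ attain $D_\eta$, and put $N=\zeta^{*T}\Sigma^{-1}X$. Under $\mathcal N(0,\Sigma)$ we have ${\rm Var}(N)=D_\eta$ and ${\rm Cov}(X,N)=\zeta^*$. Optimality of $\zeta^*$ gives
$$\zeta^{*T}\Sigma^{-1}\zeta\ge D_\eta\qquad\text{for all }\zeta\in\mathcal Z_\eta.\tag{4}$$
Write $\rho=(k-1)/(k+1)$, so that $1-\rho^2=D_S/D_\eta$.

If centered Gaussian linear forms $T,U$ have correlation $\rho'\in[0,1)$, their standardized versions can be written as
$$\sqrt{\tfrac{1+\rho'}2}\,G_2\pm\sqrt{\tfrac{1-\rho'}2}\,G_1\tag{5}$$
with $G_1,G_2$ independent standard normals, the plus sign belonging to $T$.

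**Lemma A.1.** *Let $k>1$, and let $Q$ be any distribution whose covariance satisfies ${\rm IC}(\eta)$. There are linear forms $G_1,G_2$ in $(X_S,N)$, independent standard normal under $\mathcal N(0,\Sigma)$, such that*
$${\rm Var}_Q(G_1)\ge k\,{\rm Var}_Q(G_2),\qquad|G_1|\le\sqrt{2/D_\eta}\,|N|+|G_2|.$$

*Proof.* Choose $u$ supported on $S$ with ${\rm Cov}_Q(X)u\in\mathcal Z_\eta$. Put $T=u^TX$ and $U=T-(u^Tz/D_\eta)N$. Then ${\rm Var}_Q(T)=u^Tz>0$, and (4) gives ${\rm Cov}_Q(T,U)\le0$.

Under the Gaussian law, ${\rm Cov}(T,N)=u^Tz$, so $U$ is the residual of $T$ on $N$. By Cauchy–Schwarz,
$$0<{\rm corr}(T,N)^2=\frac{(u^Tz)^2}{u^T\Sigma u\;D_\eta}\le\frac{D_S}{D_\eta}.$$
Thus $\rho'={\rm corr}(T,U)$ lies in $[\rho,1)$.

In the representation (5), the inequality ${\rm Cov}_Q(T,U)\le0$ reads $(1+\rho'){\rm Var}_Q(G_2)\le(1-\rho'){\rm Var}_Q(G_1)$. This gives the first claim. Since $N$ lies in the span of $T,U$ and is orthogonal to $U$,
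$$N/\sqrt{D_\eta}=\pm\Big(\sqrt{\tfrac{1+\rho'}2}\,G_1+\sqrt{\tfrac{1-\rho'}2}\,G_2\Big),$$
which gives the second. ∎

**Proof of Theorem 3.1(i).** Let $H=G_1^2-kG_2^2$. The function $t\mapsto\mathbb E(1+tH)_+^2$ is convex and differentiable. It has slope $2(1-k)\le0$ at zero and is at least $t^2\mathbb EH_+^2$ for $t\ge0$. So it has a minimizer $t_k\ge0$, bounded for bounded $k$, and
$$\mathbb E[(1+t_kH)_+H]=0,\qquad\text{hence}\qquad\mathbb E(1+t_kH)_+=\Psi(k).\tag{6}$$
Also, $\Psi$ is continuous and nonincreasing, with $\Psi(1)=1$. If $k=1$, then $\zeta^*_V=\Sigma_{VS}\Sigma_{SS}^{-1}z_S$, so $\Sigma$ satisfies ${\rm IC}(\eta)$ and $w=1$ is optimal. Assume $k>1$.

*Upper bound.* Apply Lemma A.1 to the weighted distribution $Q$. With $a=\mathbb E_QG_2$, define
$$\phi=\big(1+t_k(G_1^2-k(G_2-a)^2)\big)_+ .\tag{7}$$
The lemma gives $\mathbb E_Q\phi\ge1$, so $1\le\mathbb Ew^2\,\mathbb E\phi^2$. For fixed $G_1$, the function $\phi^2$ is nonincreasing in $|G_2-a|$. An interval of given length has the largest Gaussian measure when centered, so $\mathbb E\phi^2$ is largest at $a=0$. Therefore $1/\mathbb Ew^2\le\Psi(k)$.

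*Construction.* Let $u_S=\Sigma_{SS}^{-1}z_S$, $u_V=0$, $T=u^TX$ and $U=T-(D_S/D_\eta)N$. Now ${\rm corr}(T,U)=\rho$, so by (5), $TU$ is a negative multiple of $H$. Take
$$w=(1+t_kH)_+/\Psi(k).$$
By (6), $\mathbb Ew=1$, $\mathbb Ew^2=1/\Psi(k)$ and $\mathbb E[wTU]=0$. Since $w$ is even, $\mathbb E[wX]=0$.

Gaussian regression gives $X=\zeta^*N/D_\eta+bU+X'$ for some vector $b$, with $X'$ centered and independent of $(N,U)$. Consequently
$$\Sigma_wu=\mathbb E[wTX]=c\,\zeta^*,\qquad c=\frac{\mathbb E[wTN]}{D_\eta}=\frac{\mathbb E[wT^2]}{D_S}>0.\tag{8}$$
The weighted law has a density, so $\Sigma_w\succ0$ and ${\rm IC}(\eta)$ holds. ∎

Requiring strictly positive weights does not change the supremum. One can mix in a small amount of $\sqrt k\,e^{-(k-1)G_2^2/2}$, which also satisfies $\mathbb E[wH]=0$.

**Proof of Theorem 3.1(ii).** Since $z\in\mathcal Z_\eta$, the Cauchy–Schwarz and Kantorovich inequalities give
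$$\frac{D_S}{D_\eta}\ge\frac{s^2}{(z^T\Sigma z)(z^T\Sigma^{-1}z)}\ge\frac{4\kappa}{(1+\kappa)^2}.$$
Hence $k\le\kappa$.

For the lower bounds, $\Psi(k)\ge P(H\ge0)=\frac2\pi\arctan k^{-1/2}\ge\frac12k^{-1/2}$. For the upper bound, take $t=1/6$ and bound the density of $G_2$ by $(2\pi)^{-1/2}$:
$$\Psi(k)\le\frac{16}{15}\sqrt{\frac6{2\pi k}}\ \mathbb E(1+G_1^2/6)^{5/2}<\frac2{\sqrt k}.$$
Here we used $\mathbb E(1+G_1^2/6)^3=131/72$.

For sharpness, take $p=s+1$, unit diagonal, $\Sigma_{SS}=I$ and $\Sigma_{SV}=\rho_0z_S/\sqrt s$, where $\rho_0=(\kappa-1)/(\kappa+1)$. The condition number is $\kappa$, and
$$D_S=s,\qquad D_\eta=s+\frac{(\rho_0\sqrt s-1+\eta)_+^2}{1-\rho_0^2}.$$
Thus $k\to\kappa$ as $s\to\infty$. ∎

We need two lemmas for finite samples. Put $\tilde x_i=(1,x_i)$, with coordinates $0,\dots,p$, and identify $u\in\mathbb R^p$ with $(0,u)$. Define
$$\Gamma_u(v)=\frac1n\sum_iv_i(x_i^Tu)\tilde x_i,\qquad h_u(\theta)=\frac1n\sum_i\big[(x_i^Tu)(\tilde x_i^T\theta)\big]_+ .$$
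If coordinate $0$ of $\Gamma_u(w)$ vanishes, then $\Gamma_u(w)=\hat\Sigma_wu$. Sparsity counts only the coordinates $1,\dots,p$.

**Lemma A.2.** *Let $X$ be $K$-regular and $0<\gamma<\pi/2$. There are $0<\alpha\le1\le L$ and $C$, depending only on $K$ and $\gamma$, with the following property. If $1\le r\le p$ and $n\ge Cr\log(ep/r)$, then with probability at least $1-2e^{-n/C}$ all $r$-sparse $u,\theta$ satisfy*
$$\frac1n\sum_i(\tilde x_i^T\theta)^2\le L\|\theta\|^2,\qquad h_u(\theta)\ge\alpha\|u\|\|\theta\|\ \text{ whenever }\angle(u,\theta)\le\pi-\gamma.\tag{9}$$

*Proof.* The first inequality is the sub-Gaussian covariance bound (Vershynin 2018, Section 4.6), with a union bound over supports.

For the second, take unit vectors and write $\theta=(\theta_0,\theta_1u+\theta_2b)$ with $b$ a unit vector orthogonal to $u$. The functions $t_1$ and $\theta_0+\theta_1t_1+\theta_2t_2$ have the same strict sign somewhere in the open disc of radius $1/K$, unless $\theta_1=-1$. The angle condition gives $\theta_1\ge-\cos\gamma$. By compactness there is $\alpha_0(K,\gamma)>0$ such that, with probability at least $\alpha_0$, the forms $x_i^Tu$ and $\tilde x_i^T\theta$ are both above $\alpha_0$ or both below $-\alpha_0$.

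For fixed supports these events have VC dimension $O(r)$. The VC inequality and a union bound over $\binom pr^2$ pairs of supports make all their empirical frequencies at least $\alpha_0/2$. Take $\alpha=\alpha_0^3/2$. ∎

When $r>p$, we use the lemma with $r=p$. Applying (9) to $\theta=(-\bar x^Tu,u)$, where $\bar x$ is the sample mean, and using Cauchy–Schwarz gives
$$u^T\hat\Sigma_{\mathbf 1}u\ge(\alpha^2/L)\|u\|^2\qquad\text{for $r$-sparse }u.\tag{10}$$

We also use the usual block decomposition. Given a set $A$ and an integer $\ell\le r$, write $\theta=\theta'+\theta''$, where $\theta'$ keeps the coordinates in $A$ and the $\ell$ largest others in absolute value. Splitting $\theta''$ into decreasing blocks of size $\ell$ gives
$$\|\theta''\|\le\frac{\|\theta_{A^c}\|_1}{\sqrt\ell},\qquad\Big(\frac1n\sum_i(\tilde x_i^T\theta'')^2\Big)^{1/2}\le\sqrt{\frac L\ell}\,\|\theta_{A^c}\|_1.\tag{11}$$

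**Lemma A.3.** *Assume (9). Let $0\in A$ and $|A|+\ell\le r$. Let $u\in\mathbb R^p$ and $f\in\mathbb R^{p+1}$ be nonzero and supported on $A$, with $\angle(u,f)\le\pi/2-\gamma$. Put $b=\|f\|/(\alpha\|u\|)$. Then some $v\in[0,b]^n$ satisfies*
$$\Gamma_u(v)_A=f_A,\qquad\|\Gamma_u(v)_{A^c}\|_\infty\le\omega:=bL\|u\|/\sqrt\ell .$$

*Proof.* We must show that $f$ belongs to the compact convex set
$$\Gamma_u([0,b]^n)+\{q:\ q_A=0,\ \|q\|_\infty\le\omega\}.$$
Its support function is $bh_u(\theta)+\omega\|\theta_{A^c}\|_1\ge0$. It suffices to show that this is at least $\theta^Tf$ whenever $\theta^Tf>0$.

In that case $\theta'^Tf=\theta^Tf>0$, so $\angle(u,\theta')\le\pi-\gamma$. By (9), (11) and Cauchy–Schwarz,
$$h_u(\theta)\ge\alpha\|u\|\|\theta'\|-L\|u\|\|\theta_{A^c}\|_1/\sqrt\ell .$$
The support function is therefore at least $\|f\|\|\theta'\|\ge\theta^Tf$. ∎

**Proof of Theorem 3.1(iii).** Scale $\Sigma$ to have spectrum in $[1,\kappa]$. Constants may depend on $\kappa$.

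*Upper bound.* Passing to subsequences, assume that $k$ converges. If the limit is $1$, the bound follows from $n_{\rm eff}\le n$. Otherwise $k$ stays away from $1$.

Take feasible weights with $n_{\rm eff}\ge n\Psi(k)$, and apply Lemma A.1 to the weighted empirical distribution. With $a$ and $\phi$ as in (7), Cauchy–Schwarz gives
$$n_{\rm eff}\le\sum_i\phi(x_i)^2,\qquad a^2\le\frac{\sum_iG_2(x_i)^2}{n_{\rm eff}}.$$
The forms $G_1,G_2$ lie in a fixed space of dimension at most $s+1=o(n)$. So with probability tending to one, $a^2\le2/\Psi(k)$ for all such weights. The pointwise bound of Lemma A.1 implies
$$G_1^2-k(G_2-a)^2\le\frac k{k-1}\Big(\sqrt{2/D_\eta}\,|N|+|a|\Big)^2.$$
Thus all the functions $\phi^2$ that can occur belong to one deterministic class with envelope $O(1+N^4/D_\eta^2)$.

Their subgraphs are described by a bounded number of polynomial inequalities of bounded degree in $O(s)$ parameters. They therefore have VC dimension $O(s)$ (Goldberg and Jerrum 1995). For a VC-subgraph class, the expected uniform deviation of sample means is at most a constant times the $L^2$ norm of the envelope times $\sqrt{{\rm VC}/n}$ (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1). Since $\mathbb E\phi^2\le\Psi(k)$ for every member of the class, $n_{\rm eff}/n\le\Psi(k)+o_P(1)$.

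*Lower bound.* Fix $\eta'\in(\eta,1)$. Take $w,u,T,N,c$ and $\zeta^*$ from the construction in (i) with margin $\eta'$, and let $k'$ be the corresponding value of $k$. If $k'=1$, then (8) holds with $w=c=1$.

We have $\sqrt s/\kappa\le\|u\|\le\sqrt s$ and $\cos\angle(u,z)\ge1/\kappa$. Each moment of $w$ is bounded. Also, $c$ is bounded below, because $\mathbb E[w\mathbf 1\{T^2\le t^2D_S\}]\le(t\,\mathbb Ew^2)^{1/2}$ for all $t>0$.

Put $w_i=w(x_i)$ and $e=\Gamma_u(w)-c\zeta^*$, which has mean zero by (8). Split $X$ into $\mathbb E[X\mid T,N]$ and an independent Gaussian remainder.

- The first part lies in a fixed plane. Together with coordinate $0$, it contributes a vector of norm $O_P(\sqrt{s/n})$ to $e$.
- Given all values of $(T,N)$, the remainder contributes a centered Gaussian vector with covariance at most $O_P(s/n)I$.

Hence the largest norm of $2s+1$ coordinates of $e$ is $O_P(s\sqrt{\log(ep/s)/n})=o_P(\sqrt s)$. Let $A$ consist of $0$, $S$ and the $s$ largest coordinates of $e_V$ (all of $V$ if $|V|<s$). Then $\|e_A\|=o_P(\sqrt s)$ and $\|e_{A^c}\|_\infty=o_P(1)$.

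Fix a small $\varepsilon>0$. With probability tending to one, Lemma A.3 applies to $f=\varepsilon z-e_A$, with $\ell=s$ and $\gamma$ depending only on $\kappa$. It gives $v\in[0,C\varepsilon]^n$ such that $\Gamma_u(w+v)$ vanishes at coordinate $0$ and equals $(c+\varepsilon)z_S$ on $S$. On $V$ its entries are bounded in absolute value by $c(1-\eta')+C\varepsilon+o_P(1)$. Moreover,
$$n_{\rm eff}(w+v)/n\ge\Psi(k')-C\varepsilon-o_P(1).$$
In particular, more than $s$ weights are positive, so the $S$-block is almost surely invertible. Thus ${\rm IC}(\eta)$ holds for small $\varepsilon$.

Finally, $D_\eta$ is convex and nondecreasing in $\eta$, and lies in $[s/\kappa,s]$. So $1\le D_{\eta'}/D_\eta\le1+\kappa(\eta'-\eta)/(1-\eta)$. Letting $\varepsilon\to0$ and then $\eta'\to\eta$ completes the proof. ∎

**Proof of Theorem 3.2.** A triple has nine moments of degree one or two. By continuity, there is an absolute $\varepsilon>0$ such that a triple is not repaired when all nine weighted moments are within $\varepsilon$ of their population values.

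Let $\pi_i=w_i/\sum_lw_l$, and suppose that $w$ repairs $j$ triples. Then $\sum_i\pi_iW(x_i)>\varepsilon j$, where $W$ is a sum of $j$ signed, centered monomials from distinct triples. There are at most $\binom{p/3}j18^j\le(6ep/j)^j$ choices of $W$. If $n_{\rm eff}\ge n_0$, then $\max_i\pi_i\le n_0^{-1/2}$, and so
$$\sum_i\big(W(x_i)-\varepsilon j/2\big)_+\ge\varepsilon j\sqrt{n_0}/2.\tag{12}$$

The summands of $W$ are independent, centered and sub-exponential. Hence $\mathbb Ee^{tW}\le e^{t\varepsilon j/4}$ for an absolute $t>0$. For $j\ge C\log(2n)$ this gives
$$\mathbb Ee^{t(W-\varepsilon j/2)_+}\le1+e^{-t\varepsilon j/4}\le1+1/n.$$
By Markov's inequality, (12) has probability at most $\exp(1-t\varepsilon j\sqrt{n_0}/2)$. The event (12) does not involve the weights. A union bound over $W$, with $n_0=C\log^2(p/j)$, finishes the proof. ∎

We turn to the algorithm. For a mask $m$, define its missed set, false set and total error by
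$$M=\{j\in S:m_j\ne z_j\},\qquad F=\{j\in V:m_j\ne0\},\qquad E=|M|+|F|.$$

**Lemma A.4 (One round).** *There are $B,C_2\ge1$ and $\varrho\in(0,1)$, depending only on $K$, with the following property. Let $0<\varepsilon<1$, and let $C$ in Theorem 3.3 be large enough in terms of $K$ and $\varepsilon$. With the probability stated there, for every mask with $E\le2C_2s$, the frontend returns weights in $[1,B]$ and:*

*(a) $\hat z$ differs from $z$ on at most $\varepsilon E$ coordinates of $S$;*

*(b) $\hat z$ differs from $z$ on at most $C_2E$ coordinates in total;*

*(c) $\hat z$ agrees with $m$ on at most $\varrho E$ coordinates of $F$.*

*Proof.* Assume (9) with $\gamma=\pi/3$ and $r=3\ell$. Below, $C'$ denotes constants depending only on $\alpha$ and $L$. We need $\ell\ge C_*(s+E)$ for one sufficiently large such constant $C_*$. Since $C_2$ will not depend on $\ell$, we can take $\ell=\lceil C_*(1+2C_2)s\rceil$. Rescale the outcome so that $\lambda=1$.

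*Step 1: the weights.* Let $m\ne0$. Let $A$ consist of $0$, the support of $m$, and the $\ell$ largest other coordinates of $\Gamma_m(\mathbf 1)$. By (9),
$$\|\Gamma_m(\mathbf 1)_A\|\le L\|m\|,\qquad\|\Gamma_m(\mathbf 1)_{A^c}\|_\infty\le L\|m\|/\sqrt\ell .$$
The vector $f=2Lm-\Gamma_m(\mathbf 1)_A$ has norm at most $3L\|m\|$ and makes an angle of at most $\pi/6$ with $m$.

Put $B=1+3L/\alpha$. Lemma A.3 gives $v\in[0,B-1]^n$ such that $\Gamma_m(\mathbf 1+v)$ equals $2Lm$ on $A$, and is bounded elsewhere by $BL\|m\|/\sqrt\ell\le L/2$. So (2) is feasible with $c=2L$, and its solution has $w\in[1,B]^n$. That solution satisfies
$$\hat\Sigma_wm=c(m+q),\qquad\|q\|_\infty\le\tfrac14,\qquad q_j=0\text{ if }m_j\ne0.\tag{13}$$
Since $w_i\ge1$, we have $\hat\Sigma_w\succeq\hat\Sigma_{\mathbf 1}$. Multiplying (13) by $m^T$ and using (9) and (10) gives $\alpha^2/L\le c\le BL$. For $m=0$, take $q=0$ and $c=1$.

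Applying (10) and (11) with the set $S\cup F$ also gives, for every $d\in\mathbb R^p$,
$$\|d\|\le C'\Big((d^T\hat\Sigma_wd)^{1/2}+\|d_{V\setminus F}\|_1/\sqrt\ell\Big).\tag{14}$$

*Step 2: noise and misspecification.* Let $Z$ have rows $\sqrt{w_i/n}\,(x_i-\bar x_w)^T$, so that $Z^TZ=\hat\Sigma_w$. Let $\psi_i=\sqrt{w_i/n}\,(g(x_{i,S})+\xi_i)$. Let $\Delta$, supported on $S$, be the least squares coefficient vector of $\psi$ on $Z_S$. Define $e\in\mathbb R^p$ by
$$e_S=\Delta_S,\qquad e_V=Z_V^T(\psi-Z\Delta).$$
For $|J|\le\ell$, the linear map $\psi\mapsto e_J$ has rank at most $|J|$, and norm at most $C'$ by (9) and (10). It is determined by the covariates, $m$ and $J$.

There are at most $(2p)^E$ masks with error $E$, and at most $p^t$ sets of size $t$. Condition on the covariates, and use the chi-square tail bound with a union bound over $E\ge0$ and $t\ge1$. With probability at least $1-1/p$, all the masks under consideration and all $|J|\le\ell$ satisfy
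$$\|e_J\|^2\le C'\Big(\delta^2+\frac{\sigma^2(E+|J|)\log p}n\Big).$$
By the condition on $\lambda$, this implies $\|e_J\|^2\le\nu^2(E+|J|)/3$, where the constant $\nu\le1/4$ can be made as small as we wish.

At most $E$ coordinates have $|e_j|>1/4$, since $E+1$ of them would violate this bound. From now on, let $J$ be the union of these coordinates with $F$. Then
$$|J|\le2E,\qquad\|e_J\|^2\le\nu^2E,\qquad\|e_{J^c}\|_\infty\le\tfrac14.\tag{15}$$

*Step 3: the basic inequality.* Put $d=\hat\beta-\beta-\Delta+m/c$, and extend $e_V$ by zero. By (13), the optimality condition of (3) reads
$$\hat\Sigma_wd=e_V+m+q-\zeta,\qquad\zeta\in\partial\|\hat\beta\|_1.\tag{16}$$
Let $F_+=\{j\in F:\hat z_j=m_j\}$. We bound $d_j(m_j+q_j-\zeta_j)$ in each case.

- For $j\in V\setminus F$, we have $d_j=\hat\beta_j$, and the term is at most $-\frac34|d_j|$.
- For $j\in F_+$, the term is zero, and $m_jd_j\ge1/c$.
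- For $j\in F\setminus F_+$, we have $m_jd_j\le1/c$ and $0\le1-m_j\zeta_j\le2$. The term is at most $2/c$.
- For $j\in M$, the term is at most $2|d_j|$.
- For $j\in S\setminus M$ with $\hat z_j=z_j$, the term is zero.

For the remaining case, note that every $j\in S$ with $\hat z_j\ne z_j$ satisfies
$$z_jd_j\le-\beta_{\min}+|e_j|+1/c.\tag{17}$$
We may assume $\beta_{\min}\ge1+1/c$. If such a $j$ is outside $M$, its term is then at most $2(|e_j|-1)_+\le2e_j^2\mathbf 1\{j\in J\}$.

By (15), $d^Te_V\le\nu\sqrt E\|d\|+\frac14\|d_{V\setminus F}\|_1$. Put
$$\Lambda=\nu^2E+|M|+|F\setminus F_+|=(1+\nu^2)E-|F_+|\le2E.$$
Multiplying (16) by $d^T$ and adding these bounds gives
$$\|Zd\|^2+\tfrac12\|d_{V\setminus F}\|_1\le3\sqrt\Lambda\,\|d\|+C'\Lambda .$$
Insert (14). Since $\ell\ge C_*E$, the resulting $\ell_1$ term on the right is at most $\frac14\|d_{V\setminus F}\|_1$. Solving the remaining quadratic inequality and using (14) again, we obtain
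$$\|Zd\|^2+\|d_{V\setminus F}\|_1\le C'\Lambda,\qquad\|d\|^2\le C'\Lambda.\tag{18}$$

*Step 4: the three claims.* For (c), the second case of Step 3 gives $|F_+|\le c^2\|d\|^2\le C_1\Lambda$, where $C_1$ depends only on $\alpha$ and $L$. Choose $\nu$ with $C_1\nu^2\le1/2$. Then $|F_+|\le\varrho E$, where $\varrho=(C_1+\frac12)/(C_1+1)$.

For (a), (17) shows that each index counted there has $|d_j|+|e_j|\mathbf 1\{j\in J\}\ge\beta_{\min}/2$, once $\beta_{\min}$ is large. By (15) and (18), there are at most $C'E/\beta_{\min}^2\le\varepsilon E$ of them.

For (b), take $j\in V\setminus J$ with $\hat z_j\ne0$. By (16), $|(\hat\Sigma_wd)_j|\ge1/2$. Any set $I$ of at most $\ell$ such indices therefore satisfies
$$|I|\le4\|Z_I^TZd\|^2\le4BL\|Zd\|^2\le C'E.$$
Since $\ell>C'E$, there are at most $C'E$ such indices altogether. Adding $|J|\le2E$ and the count in (a) proves (b), with $C_2=C'+3$. ∎

**Proof of Theorem 3.3.** Choose $R$, and then $\varepsilon$, so that
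$$C_2\varrho^{R-1}\le\tfrac14,\qquad\varepsilon(1+2C_2R)\le\tfrac14(1-\varrho).$$
Work on the event of Lemma A.4. Consider a period of $R$ rounds that starts with error $E_*\le s$. After the refresh, (a) and (b) give $|M|\le\varepsilon E_*$ and $E\le C_2E_*$.

A pruning step replaces $F$ by $F_+$ and adds at most $\varepsilon E$ indices to $M$. So it multiplies $E$ by at most $1+\varepsilon$. Since $(1+\varepsilon)^R\le2$, we have $E\le2C_2E_*$ throughout the period, and the lemma continues to apply. Therefore, after the refresh and after each pruning step,
$$|M|\le\varepsilon(1+2C_2R)E_*\le\tfrac14(1-\varrho)E_* .$$
By (c), each pruning step satisfies $E_{\rm new}\le\varrho E+\frac14(1-\varrho)E_*$. After $R-1$ of them,
$$E\le C_2\varrho^{R-1}E_*+\tfrac14E_*\le\tfrac12E_* .$$

The initial error is $s$. Unless the algorithm has already stopped, we therefore have $m=z$ after $\lfloor\log_2s\rfloor+1$ periods. Then (b) gives $\hat z=z$, and the algorithm stops.

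It cannot stop at a wrong mask. If $\hat z=m$, then (a) and (c) give $E\le(\varepsilon+\varrho)E$, so $E=0$.

Finally, (10) and (13) with $m=z$ give ${\rm IC}(3/4)$, and weights in $[1,B]$ have $n_{\rm eff}\ge n/B$. ∎

### A.2 Related Work

**Stable learning.** Xu et al. (2022) analyze weights that achieve or approximate independence. Shen et al. (2020b) and Yu et al. (2023) save effective sample size by exempting some pairs of variables from decorrelation. Algorithm 1 takes its alternation between weights and a mask from SVI, and changes the target of the weights.

**Preconditioning.** Jia and Rohe (2015) are the closest in aim. They obtain irrepresentability with a dense left preconditioner, and warn that diagonal ones, such as the bootstrap, can harm it. Ng and Newton (2022) study random observation weights and assume the condition for selection consistency. Kelner et al. (2023) reweight rows iteratively for sparse recovery, assuming that some reweighting has a restricted isometry property. We require no reweighting to be a near-isometry.

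**Selection without irrepresentability.** This is already possible by adaptive penalties (Zou 2006), thresholding (van de Geer, Bühlmann, and Zhou 2011) and nonconvex penalties (Loh and Wainwright 2017). Ndaoud and Tsybakov (2020) reach the sample size of Theorem 3.3 with a different selector, for independent entries and $\delta=0$. What is new in that theorem is that bounded observation weights, steered only by signs, are enough for the ordinary Lasso. Intersecting Lasso supports goes back to Bach (2008), who uses bootstrap weights.

**Borrowed techniques.** Positive-part weights arise from the standard duality for minimum-variance balancing (Wang and Zubizarreta 2020). Lower bounds on two-dimensional densities appear in Diakonikolas et al. (2020). Lemma A.2 follows the small-ball method of Koltchinskii and Mendelson (2015), and (11) is the decomposition of Candès, Romberg, and Tao (2006).
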